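# How Fast Must Human-AI Interaction Get Cheaper? Speed Limits for Collapse and Recovery under Bounded Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative AI that is retrained on its users' outputs can lose the diversity of their preferences, and cheaper interaction is a proposed remedy. We determine how fast the interaction cost must fall in the model of Castro, Gao, and Martin. We assume that everyone uses the AI and that preferences are symmetric on a bounded interval, with a density bounded above and away from zero. The critical pace is one halving per generation. If costs fall geometrically from a small initial value, output variance returns to the population variance when the ratio of successive costs is below $1/2$. When the ratio is above $1/2$, outputs converge to preferences clipped to a strictly smaller interval. We also study a provider who breaks users' ties and sets costs above a nonincreasing floor $\ell_t\le c/\ln(t+2)$, with $c$ small. It can make the fidelity error arbitrarily small in arbitrarily late rounds if and only if $\sum_t 2^{-t}/\ell_t=\infty$. Finally, the longest time for which costs of at least $\ell$ can postpone collapse is $\exp(\Theta(1/\ell))$ as $\ell\to0$.

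**Key words:** human-AI interaction, homogenization, model collapse, lower bounds

## 1. Introduction

Consider a writing assistant that is retrained each year on the texts it helped to produce. An author with an unusual style must work to steer the assistant, and she may settle for something more conventional. The next version then sees less of her style and is harder to steer. Meanwhile, better interfaces make steering cheaper. Whether her style survives depends on which trend is faster.

Castro, Gao, and Martin (2023), henceforth CGM, model this race. Users pay for the information they give to a Bayesian AI, and their outputs become its next prior. For symmetric, atomless, bounded preferences, CGM show that a constant interaction cost makes outputs collapse to a point in finite time (their Theorem 3). They also show that some vanishing cost sequences restore diversity while others do not (their Proposition 8). Both proofs rely on compactness, and they give neither a rate for the costs nor a bound on the time. We therefore ask:

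*How fast must interaction costs fall to restore diversity, and what is lost if they fall more slowly?*

*How long can collapse be postponed, and how much can a provider gain by choosing costs strategically?*

### 1.1. Contributions

Our results concern the loop in which everyone uses the AI and preferences are symmetric and bounded, with a bounded density. Unless we say otherwise, the density is also bounded away from zero.

We first prove a lower bound on the required pace of improvement. If the costs $\lambda_t$ satisfy $\sum_t2^{-t}/\lambda_t<\infty$, an interval of extreme preferences is lost for good (Theorem 2). This covers all polynomial rates, and even a 49% cut in every generation. Conversely, nonincreasing costs with $2^t\lambda_t\to0$ restore full diversity if they are small enough to avoid an early collapse (Theorem 3). Between collapse and recovery lies a third outcome, which CGM do not describe: users with moderate tastes are served exactly, and all others are clipped to a common boundary (Theorem 1).

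We then quantify collapse. Costs of at least $\ell$ force it within $\exp(O(1/\ell))$ rounds. The exponential is necessary even at a constant cost, as we show with cost-dependent populations whose densities have a common upper bound and vanish on part of the interval (Theorem 4).

Finally, we show that the series in Theorem 2 cannot be improved. A provider who controls costs and ties above a small nonincreasing floor can approach perfect fidelity exactly when the series for the floor diverges (Theorem 5). The policy that does so keeps costs high for a long time, so that only a few extreme users communicate.

## 2. Literature review

**Related studies on homogenization.** The closest work is CGM, whose revised version we use. To our knowledge, no rates were known for the two results above. Our Lemmas 3, 4, and 5(i) are quantitative relatives of CGM's lemmas on the density of the next prior, on outputs near the edge of the support, and on priors with a small second moment. Baumann et al. (2026) and Thejaswi et al. (2026) study strategic AI use in models without costly signals.

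**Related studies on rates of model collapse.** Shumailov et al. (2024) describe the loss of tails under recursive training, and Suresh et al. (2024) study its speed. Several papers ask how a resource must change across generations. The resource is the length of training sessions in Chazelle and Wang (2016), the sample size in Xu et al. (2025), and the share of real data in Turgeman and Tirer (2026), who obtain an exact series criterion. Those loops involve finite samples. Ours has no sampling error, and its threshold comes from users' incentives.

**Related studies on the mathematical tools.** We use the entropy power inequality (Cover and Thomas 2006) and the concavity of Gaussian-channel information in the precision (Guo et al. 2005). The Jensen argument in Lemma 1 is familiar from empirical Bayes theory (see Jiang and Zhang 2009).

## 3. Model Setup

A continuum of users has preferences $\theta\sim\pi_p$, with variance $\sigma^2$. Throughout, $\pi_p$ is symmetric, is supported in $[-1,1]$, and has a density $p\le\bar p$. It is **regular** if also $p\ge\underline p>0$ on $[-1,1]$. Uniform and symmetrically truncated normal populations are regular. Preferences in $[-B,B]$ reduce to this case after dividing costs by $B^2$.

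The AI holds a symmetric prior $\pi$ on $[-1,1]$. A user chooses a precision $u\ge0$. If $u>0$, she **communicates** and sends the signal $s=\theta+Z/\sqrt u$, where $Z$ is an independent standard normal variable. The AI forms the posterior

$$\pi^{u,h}(dx)\propto e^{hx-ux^2/2}\,\pi(dx),\qquad h=u\theta+\sqrt u\,Z,$$

and outputs its mean $Y=g(u,h)$. The choice $u=0$ gives the default output $0$. At interaction cost $\lambda>0$, the user's optimal loss is

$$V(\theta)=\min_{u\ge0}\Big\{\mathbb E\big[(Y-\theta)^2\mid\theta\big]+\lambda J(u)\Big\}.$$

The first term is her fidelity error. In the second, $J(u)=I(\theta;\sqrt u\,\theta+Z)$ is the mutual information under $\pi_p$. A **tie-breaking rule** selects an optimal precision for each type, measurably and symmetrically in $\theta$.

The loop starts at $\pi_0=\pi_p$. In round $t$, users face the prior $\pi_t$ and the cost $\lambda_t$. The law of their output $\theta_t^\star$ is the next prior $\pi_{t+1}$, which is again symmetric. The **collapse time** $T$ is the first $t$ with $\pi_t=\delta_0$, an absorbing state. We write

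$$E_t=\mathbb E(\theta_t^\star-\theta)^2,\qquad F(a)=\mathbb E(|\theta|-a)_+^2,\qquad \psi(\lambda)=\lambda\ln(e+1/\lambda).$$

Thus $E_t$ is the average fidelity error. The quantity $F(a)$ is the error of the clipped preference $\operatorname{clip}_a(\theta)$, the point of $[-a,a]$ nearest to $\theta$.

### 3.1. Discussion of the Model

This is CGM's loop with an infinite cost of manual work. We add the density assumptions, the first of which makes $J$ logarithmic in the precision. Results hold for all tie-breaking rules, except in Section 6, where the provider chooses them.

As in CGM, retraining is exact, so very small groups of users can shape the prior. Theorem 4(2) and Theorem 5 depend on this feature. They mark the limits of what can be proved in the model and are not advice for finite samples.

## 4. Falling Costs: Clipping and Recovery

### 4.1. What survives

Define the long-run radius of outputs by $R=\inf\{r\ge0:\pi_t(|x|>r)\to0\}$. When costs decrease to zero, this single number describes what survives.

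**Theorem 1 (Clipping).** *Let the population be regular, and let $\lambda_t$ be nonincreasing with limit zero. Then $\theta_t^\star\to\operatorname{clip}_R(\theta)$ in mean square along a subsequence. If $\Sigma:=\sum_t\psi(\lambda_t)<\infty$, the whole sequence converges, and*

$$E_t\to F(R)\le66\,\Sigma,\qquad \operatorname{Var}(\theta_t^\star)\to\mathbb E\min\{\theta^2,R^2\}.$$

The case $R=0$ is CGM's death spiral, and $R=1$ is full recovery. Since $F(0)=\sigma^2$, the condition $66\,\Sigma<\sigma^2$ rules out the spiral.

### 4.2. The halving threshold

**Theorem 2 (Speed Limit).** *Let $\ell_t>0$ satisfy $\sum_t2^{-t}/\ell_t<\infty$. There is $r<1$, depending only on $\bar p$ and $(\ell_t)$, such that every schedule with $\lambda_t\ge\ell_t$ satisfies, for all $t\ge1$,*

$$\pi_t(|x|>r)\le\exp(-e^{2^t}),\qquad E_t\ge F(r)-\exp(-e^{2^t}).$$

*For a regular population, $F(r)>0$.*

The factor $2^t$ has a simple source. Suppose that the prior gives mass $e^{-L}$ to some extreme tastes. Reaching them takes a precision of order $L$, which costs about $\frac{\lambda}{2}\ln L$. If nobody pays, they are reached only when the noise is of order $L$ standard deviations. Their next mass is then about $e^{-L^2}$. The information needed to reach a neglected taste thus doubles in each generation, and its price must fall as quickly.

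**Theorem 3 (Recovery).** *Let the population be regular, and let $\lambda_t$ be nonincreasing with $2^t\lambda_t\to0$. Then $R\in\{0,1\}$. In particular, if $66\,\Sigma<\sigma^2$, then $E_t\to0$ and $\operatorname{Var}(\theta_t^\star)\to\sigma^2$.*

Theorems 1–3 give the following threshold.

**Corollary 1 (Geometric Costs).** *Let the population be regular and $\lambda_t=\lambda_0q^t$, with $0<q<1$. The output variance converges.*

1. *If $q<1/2$ and $\lambda_0$ is small enough, its limit is $\sigma^2$.*
2. *If $q>1/2$, its limit is below $\sigma^2$ for every $\lambda_0$, and it is positive when $\lambda_0$ is small enough.*

CGM's construction cuts the cost by more than half in each round, as a convenient way to send it to zero. Corollary 1 shows that no slower geometric rate could work for a regular population.

## 5. The Time to Collapse

**Theorem 4 (Exponential Collapse Time).**

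1. *There is $C$, depending only on $\bar p$, such that if $\lambda_t\ge\ell>0$ for all $t\le Ce^{30/\ell}$, then $T\le Ce^{30/\ell}$.*
2. *For every sufficiently small $\lambda$, there is a population with density at most $4$ for which the constant cost $\lambda$ gives $T\ge e^{1/(100\lambda)}$.*

Neither item assumes regularity. Item 1 uses the optimality of users' choices. A user whose output is almost deterministic could save by sending a slightly noisier signal. So some outputs always fall inside the current edge of the prior, and they pull it inward.

In item 2, the population has a central group and a very rare fringe near $\pm1$. Rarity protects the fringe. Its members must send very precise signals to be heard at all, and precise signals erode their position slowly.

## 6. Mitigation by Pricing

Suppose that technology sets a floor $\ell_t$ on the interaction cost. A **policy** is a schedule $\lambda_t\ge\ell_t$ together with tie-breaking rules. Let $E_t^*$ be the infimum of $E_t$ over all policies.

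**Theorem 5 (Limits of Pricing).** *For every regular population, there is $c>0$ such that the following hold for every nonincreasing floor with $0<\ell_t\le c/\ln(t+2)$.*

1. *Some policy never collapses.*
2. *$\liminf_tE_t^*=0$ if and only if $\sum_t2^{-t}/\ell_t=\infty$.*
3. *If this series diverges and $\sum_t\psi(\ell_t)<\infty$, then for every $\varepsilon>0$ some policy has $E_t\le\varepsilon$ for all large $t$.*

The logarithmic condition is sharp up to its constant. By Theorem 4(1), the floor $31/\ln(t+2)$ forces collapse under every policy. Item 2 separates floors that are very close. For a small multiple of $(t+3)^\alpha2^{-t}$ with $0\le\alpha\le2$, nearly perfect fidelity is attainable exactly when $\alpha\le1$.

The policy creates a rare fringe by pricing out almost everyone. The remaining users send precise signals, which move mass back toward the edge of the support. Output variance is tiny during this phase. When the provider finally lowers the cost to the floor, diversity returns in one round.

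CGM also prove that there is a collapse time common to all schedules $\lambda_t\ge\ell$ and all tie-breaking rules. Let $T^*(\ell)$ be the smallest such time.

**Corollary 2 (Longest Survival).** *For a regular population, $e^{c/\ell}-2\le T^*(\ell)\le Ce^{30/\ell}$.*

For the lower bound, apply Theorem 5(1) to the floor $c/\ln(t+2)$, which is at least $\ell$ while $t\le e^{c/\ell}-2$.

## 7. Conclusions

For regular bounded populations, steady improvement is not enough to undo homogenization. Geometric cost reductions slower than halving leave a permanent loss at the extremes, and no pricing above such a floor repairs it.

Two cases remain open. We do not decide the fixed schedule $\lambda_02^{-t}$, although Theorem 5 settles a small floor with this rate. For a fixed regular population at a constant cost $\lambda$, Lemma 2 below gives $T\ge\sigma^2/(66\psi(\lambda))$, which is far from our exponential upper bound. The matching lower bounds let either the population or the schedule depend on the cost level.

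## References

Baumann F, Akçay E, Plotkin JB (2026) Generative artificial intelligence reduces social welfare through model collapse. arXiv:2604.21853.

Castro F, Gao J, Martin S (2023) Human-AI interactions and societal pitfalls. arXiv:2309.10448, revised version.

Chazelle B, Wang C (2016) Self-sustaining iterated learning. arXiv:1609.03960.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Guo D, Shamai S, Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51(4):1261–1282.

Jiang W, Zhang CH (2009) General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics* 37(4):1647–1684.

Shumailov I, Shumaylov Z, Zhao Y, Papernot N, Anderson R, Gal Y (2024) AI models collapse when trained on recursively generated data. *Nature* 631:755–759.

Suresh AT, Thangaraj A, Khandavally ANK (2024) Rate of model collapse in recursive training. arXiv:2412.17646.

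Thejaswi S, Kulshreshta J, Oettershagen L (2026) Linguistic monoculture in LLM-assisted language use. arXiv:2607.27134.

Turgeman R, Tirer T (2026) Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.

Xu S, He H, Cheng G (2025) A probabilistic perspective on model collapse. arXiv:2505.13947.

---

# Online Supplement

## A. Characterization of the AI's Output

Probabilities and expectations involving $Y$ are over $Z$, for a fixed user. We write $\phi$, $\Phi$, and $\bar\Phi$ for the standard normal density, distribution function, and tail, and we use $2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$. The second moment of a prior is $m_2(\pi)$.

*The communication cost.* Let $\kappa=1/(2\pi e\bar p^2)<1$. The differential entropy of $\theta$ is at least $-\ln\bar p$. The entropy power inequality and the Gaussian maximum-entropy bound therefore give

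$$\tfrac12\ln(1+\kappa u)\le J(u)\le\tfrac12\ln(1+u).\tag{1}$$

So every optimal precision satisfies

$$u\le\kappa^{-1}e^{2V(\theta)/\lambda},\qquad V(\theta)\le\theta^2\le1.\tag{2}$$

The function $J$ is increasing and concave (Guo et al. 2005). For $u\ge1$, (1) gives $J(8u/\kappa)-J(u)\ge1/2$, so concavity yields

$$J(u)-J(u-1)\ge\kappa/(16u).\tag{3}$$

The loss is continuous in $(\theta,u)$, and optimal precisions are bounded. Hence the largest optimal precision exists and is upper semicontinuous and even in $\theta$. In particular, tie-breaking rules exist.

*The posterior.* The map $g(u,\cdot)$ is odd, nondecreasing, and $1$-Lipschitz, because its derivative is the posterior variance. The posterior's normalizing constant lies in $[e^{-u/2},e^{|h|}]$, by symmetry and Jensen's inequality. Hence

$$e^{-2|h|-u/2}\le d\pi^{u,h}/d\pi\le e^{|h|+u/2}.\tag{4}$$

If $u\le1$, then $Y\le0$ whenever $Z\le-1$, which has probability above $1/7$. By symmetry,

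$$V(\theta)<\theta^2/7\quad\Longrightarrow\quad\text{every optimal precision of }\theta\text{ exceeds }1.\tag{5}$$

**Lemma 1 (Reaching a region).** *Let $D\ge1$.*

*(i) If $\pi(S)\ge e^{-D}$ and $|x-\theta|\le d$ on $S$, then $V(\theta)\le(d+4D^{-1/2})^2+\lambda\ln(2D)$.*

*(ii) If $D\ge1/a$ and $\pi(I)\ge|I|e^{-D}$ for every interval $I\subseteq[-a,a]$, then $\mathbb EV(\theta)\le F(a)+24D^{-1/2}+\lambda\ln(4D)$.*

*Proof.* (i) Let $W=\int e^{-u(s-x)^2/2}\pi(dx)$, so that $W\ge\exp\{-D-\frac u2(d+|Z|/\sqrt u)^2\}$. Jensen's inequality under the posterior gives $e^{u(s-Y)^2/2}\le1/W$. Thus

$$|Y-\theta|\le d+(2|Z|+\sqrt{2D})/\sqrt u.$$

Take $u=D^2$, compute the $L^2$ norm, and use (1).

(ii) Let $S\subseteq[-a,a]$ be an interval of length $1/D$ containing $\operatorname{clip}_a(\theta)$. Its mass is at least $e^{-2D}$. By (i), $V(\theta)\le((|\theta|-a)_++4D^{-1/2})^2+\lambda\ln(4D)$. Expand and average. ∎

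**Lemma 2 (Errors grow slowly).** *Let $V_t$ be the optimal loss in round $t$, and let $E_{-1}=0$. Then $E_t\le\mathbb EV_t(\theta)\le E_{t-1}+66\,\psi(\lambda_t)$.*

*Proof.* The first inequality is immediate, and so is the second if $\lambda=\lambda_t>1$. Otherwise, split $[-1,1]$ into $n=\lceil1/\lambda\rceil$ equal cells. Call a cell heavy if its $\pi_t$-mass is at least $n^{-2}$.

Let $y$ be the user's previous output, with $y=\theta$ if $t=0$. It has law $\pi_t$, so it lies in a heavy cell with probability at least $1-\lambda$. In that case, Lemma 1(i) with $D=n^2$ gives

$$V_t(\theta)\le(|y-\theta|+6\lambda)^2+\lambda\ln(2n^2)\le(y-\theta)^2+60\lambda+\lambda\ln(8/\lambda^2).$$

Otherwise $V_t(\theta)\le1$. Averaging proves the claim. ∎

**Lemma 3 (Outputs fill the interior).** *Let $0<a<b\le1$, $L\ge1$, and $\pi([b,1])\ge e^{-L}$. For any type, any $u>0$, and any interval $I\subseteq[-a,a]$,*

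$$\mathbb P(Y\in I)\ge|I|\exp\Big\{-\frac{3(u+L^2/u)}{(b-a)^2}\Big\}.$$

*Proof.* The function $G(h)=\ln\int e^{hx-ux^2/2}\pi(dx)$ is convex, with $G'=g(u,\cdot)$ and $G(0)\le0$. For $h>0$, we have $G(h)\ge hb-u/2-L$, and so $g(u,h)\ge G(h)/h\ge b-(u/2+L)/h$. Thus $g(u,h_0)\ge a$ for $h_0=(u/2+L)/(b-a)$.

Since $g(u,\cdot)$ is odd and $1$-Lipschitz, the preimage of $I$ in $[-h_0,h_0]$ has length at least $|I|$. On this interval, the density of $h$ is at least $(2\pi u)^{-1/2}e^{-(h_0+u)^2/(2u)}$. The claim follows from

$$\frac{(h_0+u)^2}{2u}\le\frac{9u/4+L^2/u}{(b-a)^2},\qquad \tfrac12\ln(2\pi u)\le\frac u2+\frac{u+L^2/u}{4}.\qquad∎$$

**Lemma 4 (Neglected tails deepen).** *Let $U\ge1$, $L\ge6U$, $H\ge0$, and $\pi(|x|>H)\le e^{-L}$. The event $|Z|\le L/(4\sqrt U)$ has probability at least $1-e^{-L^2/(32U)}$. On it, for every type and every $u\le U$,*

$$|h|\le U+L/4,\qquad \pi^{u,h}(|x|>H)\le e^{-L/2},\qquad |Y|\le H+e^{-L/2}.$$

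*Proof.* The first bound is immediate. The second follows from (4), since $|h|+u/2\le L/2$. The second implies the third. ∎

Define the fidelity gain $\Delta(\theta,u)=\mathbb E[2\theta Y-Y^2]$. A precision $u$ is at least as good as the default exactly when $\Delta(\theta,u)\ge\lambda J(u)$.

**Lemma 5 (Gains from communication).** *For $0\le\theta\le1$:*

*(i) $\Delta(\theta,u)\le8\kappa^{-1}m_2(\pi)e^{3u}J(u)$.*

*(ii) $\Delta(\theta,u)\le\theta\,\Delta(1,u)$.*

*Proof.* (i) By (4), $\mathbb E\,\partial_hg\le m_2(\pi)\,\mathbb Ee^{|h|+u/2}\le2m_2(\pi)e^{2u}$ for every type. The mean output of type $0$ is zero. Integrating over types gives $\mathbb EY\le2u\,m_2(\pi)e^{2u}$. Now use $\Delta\le2\theta\,\mathbb EY$ and $J(u)\ge\kappa ue^{-u}/2$, which follows from (1).

(ii) With the same noise, the outputs of types $\theta$ and $1$ satisfy $Y_\theta\le Y_1\le1$. Hence $2\theta Y_\theta-Y_\theta^2\le\theta(2Y_\theta-Y_\theta^2)\le\theta(2Y_1-Y_1^2)$. ∎

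**Lemma 6 (Precise users hold the edge).** *Let $0\le H<1$, $N\ge1$, $0<\delta\le0.01$, and $\pi([b,1])\ge e^{-N}\pi((H,1])$. Suppose that a user has $u>0$, $\theta\ge1-u^{-1/2}$, and $\mathbb P(Y\ge H+0.01)\ge0.01$. Then*

$$\mathbb P(Y\ge b-5\delta)\ge\exp\{-26-N^2/(\delta^4u)\}.$$

*Proof.* Let $h_1=u+3\sqrt u$. Since $\bar\Phi(3)<0.01$, we have $g(u,h_1)\ge H+0.01$. Put $y=N/\delta^2$ and $\rho=\pi^{u,h_1+y}$.

By Jensen's inequality, $d\rho/d\pi^{u,h_1}\le e^{y(x-H-0.01)}$. Thus $\rho(x\le H)\le e^{-y/100}\le\delta$.

The exponent $(h_1+y)x-ux^2/2$ has slope at least $y$ on $[-1,1]$. Comparing with the mass of $[b,1]$ gives $\rho(H<x<b-\delta)\le e^{N-\delta y}\le e^{1-1/\delta}\le\delta$.

So $\rho(x<b-\delta)\le2\delta$, and the mean of $\rho$ is at least $b-5\delta$. Finally, $h\ge h_1+y$ whenever $Z\ge4+y/\sqrt u$. This event has probability at least $\phi(5+y/\sqrt u)\ge e^{-26-y^2/u}$. ∎

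## B. Results in Section 4

**Proof of Theorem 1.** We bound $E_t$ from below, match the bound along a subsequence, and then use Lemma 2.

*Step 1: the lower bound.* For $y\in[-R,R]$,

$$(y-\theta)^2\ge(y-\operatorname{clip}_R\theta)^2+(|\theta|-R)_+^2.$$

By the definition of $R$, $\theta_t^\star-\operatorname{clip}_R\theta_t^\star\to0$ in mean square. Hence

$$E_t\ge F(R)+\mathbb E(\theta_t^\star-\operatorname{clip}_R\theta)^2-o(1).\tag{6}$$

*Step 2: $\liminf E_t\le F(R)$.* If $R=0$, this follows from $E_t\le\sigma^2$. Otherwise, fix $0<a<b<R$ and $0<w<b/4$. Since $\limsup\pi_t([b,1])>0$, some interval $S\subseteq[b,1]$ of positive length at most $w$ has $\pi_t(S)$ bounded away from zero along a subsequence.

For large $t$ in this subsequence, Lemma 1(i) with a large fixed $D$ gives $V_t\le2w^2$ on $S$. By (5) and (2), users in $S$ have $1<u\le U_t:=\kappa^{-1}e^{4w^2/\lambda_t}$. They have positive mass, by regularity.

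Lemma 3 then gives $\pi_{t+1}(I)\ge|I|e^{-KU_t}$ for intervals $I\subseteq[-a,a]$, with $K$ independent of $t$. Lemma 1(ii) and $\lambda_{t+1}\le\lambda_t$ yield $E_{t+1}\le F(a)+4w^2+o(1)$. Let $w\downarrow0$ and $a\uparrow R$. With (6), this proves convergence along a subsequence.

*Step 3: summable costs.* By Lemma 2, $E_t-66\sum_{j\le t}\psi(\lambda_j)$ is nonincreasing and nonpositive. If $\Sigma<\infty$, then $E_t$ converges to a limit at most $66\,\Sigma$. Steps 1 and 2 identify the limit as $F(R)$, and (6) gives convergence in mean square. ∎

**Proof of Theorem 2.** By (2), all precisions in round $t$ are at most $U_t=\kappa^{-1}e^{2/\ell_t}$. Let $a_t=\ln(32U_t)$. By assumption, $S=\sum_t2^{-t}a_t$ is finite.

*Step 1: the first round thins the edge.* Fix $z>0$. By (4), on $|Z|\le z$, each of the sets $\{x\le0\}$ and $\{x\ge0\}$ has posterior mass at least

$$y=\tfrac12\exp\{-5U_0/2-2z\sqrt{U_0}\}.$$

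So $|Y|\le1-y$ on this event, and $\pi_1(|x|>1-y)\le e^{-L_1}$ with $L_1=z^2/2$. Choose $z$ so large that $\ln L_1\ge4S+2$ and $2e^{-L_1/2}\le y/2$.

*Step 2: the depth keeps growing.* Define $L_{t+1}=L_t^2/(32U_t)$ for $t\ge1$. Then

$$2^{-t}\ln L_t=\tfrac12\ln L_1-\sum_{j=1}^{t-1}2^{-j-1}a_j\ge S+1.$$

Thus $\ln L_t\ge a_t+2^t$. In particular, $L_t\ge6U_t$ and $L_{t+1}\ge2L_t$.

Let $H_1=1-y$ and $H_{t+1}=H_t+e^{-L_t/2}$. Lemma 4 gives $\pi_t(|x|>H_t)\le e^{-L_t}$ by induction. Moreover, $H_t\le1-y+2e^{-L_1/2}\le r:=1-y/2$. This proves the first bound.

The second follows from $E_t\ge F(r)-\pi_{t+1}(|x|>r)$. ∎

**Proof of Theorem 3.** Here $\Sigma<\infty$. Suppose that $R>0$, and fix $a\in(0,1)$. We show that $F(R)\le F(a)$, which forces $R=1$. Constants $K,K'$ do not depend on $t$.

*Step 1: some users have a controlled precision.* By Theorem 1, $E_t$ converges. Lemma 2 then shows that the average communication payment, $\mathbb EV_t-E_t$, tends to zero. On $S=[R/2,R]$, the average fidelity error also tends to zero, by Theorem 1. Hence $\eta_t:=(\mathbb E[V_t\mathbf 1_S])^{1/2}\to0$.

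By Markov's inequality, (5), and (2), there is $t_0\ge1$ such that for $t\ge t_0$ a mass at least $\pi_p(S)/2$ of users has

$$1<u\le U_t:=\kappa^{-1}e^{2\eta_t/\lambda_t}.$$

*Step 2: the depth at most squares.* Let $a_t=a+(1-a)/(t+2)$ and $b_t=(a_t+a_{t+1})/2$. Call $D\ge1/a$ *admissible at $t$* if $\pi_t(I)\ge|I|e^{-D}$ for all intervals $I\subseteq[-a_t,a_t]$.

An admissible value exists at $t=0$, by regularity. One exists at each later round by Lemma 3, since $R>0$ implies that a positive mass of users communicates in every round.

If $D_t$ is admissible at $t\ge t_0$, then $\pi_t([b_t,1])\ge(a_t-b_t)e^{-D_t}\ge e^{-K'tD_t}$. Apply Lemma 3 with $(a_{t+1},b_t)$ to the users of Step 1. Since $b_t-a_{t+1}$ is of order $t^{-2}$, the value

$$D_{t+1}=Kt^6\max\{U_t,D_t^2\}$$

is admissible at $t+1$, for a suitable $K\ge1$. These values tend to infinity.

*Step 3: the cost wins.* Let $\mu_t=2^t\lambda_t$ and $d_t=2^{-t}\ln D_t$. Then

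$$d_{t+1}\le\max\{d_t,\eta_t/\mu_t\}+2^{-t-1}\ln(Kt^6/\kappa).$$

The last terms are summable, so $d_t\le K'+\max_{t_0\le j<t}\eta_j/\mu_j$ after enlarging $K'$.

Since $\mu_t\to0$, infinitely many $t$ satisfy $\mu_t\le\mu_j$ for all $j\le t$. Along these rounds,

$$\lambda_t\ln D_t\le K'\mu_t+\max_{t_0\le j<t}\eta_j\,\mu_t/\mu_j\longrightarrow0.$$

Indeed, each fixed term vanishes, and the terms with large $j$ are at most $\eta_j$. Lemma 1(ii) now gives $F(R)=\lim E_t\le F(a)$. ∎

## C. Results in Section 5

**Proof of Theorem 4, item 1.** Let $K$ be a large absolute constant, and set

$$U=K\kappa^{-1}e^{2/\ell},\qquad\delta=U^{-3},\qquad\tau=e^{-U^2/2}.$$

All precisions are at most $U$, and $\ell\kappa\ge2K/U$. Call $H$ a *wall* for $\pi$ if $\pi(|x|>H)\le e^{-U^2}$.

Let $\mathcal G=\{|Z|\le U^{3/2}/4\}$, whose complement has probability at most $e^{-U^2}$. By Lemma 4 with $L=U^2$, on $\mathcal G$ the posterior mass beyond a wall is at most $\tau$, and $|h|+u\le U^2$.

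Let $H\ge3\delta$ be a wall for $\pi_t$. Then $H+\tau$ is a wall for $\pi_{t+1}$. We show that $H-\delta^5$ is a wall for $\pi_{t+2}$.

*Step 1: every user in round $t$ has $\mathbb P(Y\le H-3\delta)\ge\delta$.* If $u\le1$, then $\mathbb P(Y\le0)\ge1/7$. Suppose that $u>1$ and that the claim fails.

Let $\rho$ be her posterior. Let $\rho'$ and $Y'$ be the posterior and output at precision $u-1$, with the same $Z$. The two posterior exponents differ by at most $3/2+|Z|$, so $d\rho'/d\rho\le e^{3+2|Z|}$. On $\mathcal G\cap\{Y>H-3\delta\}$,

$$|Y'-Y|\le e^{3+2|Z|}\int|x-Y|\,d\rho=2e^{3+2|Z|}\int(x-Y)_+\,d\rho\le2e^{3+2|Z|}(3\delta+2\tau).$$

The complement of this event has probability at most $2\delta$. Hence $\mathbb E|Y'-Y|=O(\delta)$, and the switch raises her fidelity error by $O(U^{-3})$, with absolute constants. By (3), it saves at least $\ell\kappa/(16U)\ge U^{-2}$. For large $K$, this contradicts optimality.

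*Step 2: the next prior has mass just inside the wall.* Let $I=[H-3\delta,H-\delta]$. Consider a user with $\mathbb P(Y>H-\delta)>0$. Her output is a nondecreasing, $\sqrt U$-Lipschitz function of $Z$.

Let $z_1<z_2$ be the largest noise values at which it equals $H-3\delta$ and $H-\delta$. Then $z_2-z_1\ge2\delta^2$, and $\Phi(z_1)\ge\delta$ by Step 1. The bound $2\bar\Phi(|z|)\le e^{-z^2/2}$ implies $\phi\ge\Phi\bar\Phi/2$. Therefore

$$\mathbb P(Y\in I)\ge\tfrac12(z_2-z_1)\Phi(z_1)\bar\Phi(z_2)\ge\delta^3\,\mathbb P(Y>H-\delta).$$

The inequality between the outer terms is trivial for all other users. Averaging gives $\pi_{t+1}(I)\ge\delta^3\pi_{t+1}(x>H-\delta)$.

*Step 3: the wall moves inward.* Let $\rho$ be any user's posterior in round $t+1$, on $\mathcal G$. Its exponent varies by at most $4\delta U^2\le\ln2$ on $[H-3\delta,H+\tau]$. With $w=\rho(x\le H-\delta)$, Step 2 gives

$$w\ge\rho(I)\ge\tfrac12\delta^3(1-w-\tau).$$

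So $w\ge\delta^3/4$, and $Y\le H-\delta^4/4+2\tau\le H-\delta^5$. By symmetry, $|Y|\le H-\delta^5$ on $\mathcal G$, as required.

*Step 4: collapse.* Starting from $H=1$, within $2U^{15}$ rounds we reach a wall $H<3\delta$. That prior has $m_2\le\delta$.

For $0<u\le1$, Lemma 5(i) gives $\Delta\le8e^3\delta\kappa^{-1}J(u)<\ell J(u)$. For $1<u\le U$, we have $\Delta\le2\mathbb E|Y|\le10\delta<\ell\kappa/4\le\ell J(u)$. Nobody communicates, so $T\le2U^{15}+1$. Take $C=3(K/\kappa)^{15}$. ∎

**Proof of Theorem 4, item 2.** Let $L=e^{1/(16\lambda)}$, $\epsilon=e^{-L}$, and $\delta=L^{-1/5}$. The population has density $4(1-2\epsilon)$ on $[-1/8,1/8]$, density $1$ on the fringe $\{1-\epsilon\le|\theta|\le1\}$, and density $0$ elsewhere. Take $\bar p=4$, so that $\kappa$ is an absolute constant, and let $L$ be large.

Put $H_t=1/8+t\sqrt{3\epsilon}$ and $b_t=1-5(t+1)\delta$. We show by induction that, while $b_t\ge3/4$,

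$$\pi_t(|x|>H_t)\le3\epsilon,\qquad\pi_t([b_t,1])\ge e^{-27}\epsilon.\tag{7}$$

In this range, $H_t\le1/4$. Both bounds hold at $t=0$.

*Central users.* By (2), they have $u\le\kappa^{-1}L^{1/2}$. Lemma 4, with $L-\ln3$ in place of $L$, shows that they have $|Y|>H_{t+1}$ with probability at most $\epsilon$. The fringe has mass $2\epsilon$, so the first bound in (7) persists.

*Fringe users.* Let $\theta\ge1-\epsilon$. Lemma 1(i), with $S=[3/4,1]$ and $D=2L$, gives $V(\theta)\le1/8+o(1)$. By Markov's inequality, $\mathbb P(Y\ge1/2)\ge0.4$.

This forces $u>L/7$. Otherwise, Lemma 4 with $U=L/7$ would make that probability $o(1)$. Also, $u\le\kappa^{-1}L^{32}$ by (2), so $\theta\ge1-u^{-1/2}$.

Lemma 6 applies with $H=H_t$ and $N=28$, and $N^2/(\delta^4u)=O(L^{-1/5})\le1$. Thus $\mathbb P(Y\ge b_{t+1})\ge e^{-27}$, and the second bound persists.

It follows that $T\ge L^{1/5}/20-2\ge e^{1/(100\lambda)}$ for small $\lambda$. ∎

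## D. Results in Section 6

The population is now regular. For a given prior, let

$$\Lambda(\theta)=\sup_{u>0}\Delta(\theta,u)/J(u)$$

be the reservation cost of type $\theta$. This function is even and lower semicontinuous. It is bounded above, by Lemma 5(i) and $\Delta\le1$. A user communicates if $\Lambda(\theta)>\lambda$ and does not if $\Lambda(\theta)<\lambda$.

**Lemma 7 (Rationing).** *There is $L_0$, depending only on the population, with the following property. Let $L'\ge L\ge L_0$, $m_2(\pi)\le L^{-1/2}$, and $\pi([1/2,1])\ge e^{-2L}$. Then there are a cost $\lambda\ge1/(4\ln L)$ and a tie-breaking rule under which exactly a mass $2e^{-L'}$ of users communicates. Every communicating user with $\theta\ge0$ satisfies*

$$1<u\le\kappa^{-1}L^8,\qquad\theta\ge1-u^{-1/2}.$$

*If $m_2(\pi)\le2e^{-L}$, she also has $u\ge L/4$ and $\mathbb P(Y\ge0.01)\ge0.01$.*

*Proof.* *The cost.* At cost $1/(4\ln L)$, Lemma 1(i) with $S=[1/2,1]$ and $D=2L$ gives $V(\theta)\le1/2+o(1)<\theta^2$ for $\theta\ge3/4$. So $\Lambda>1/(4\ln L)$ on a set of mass at least $\underline p/2>2e^{-L'}$. Choose a quantile $\lambda$ with

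$$\pi_p(\Lambda>\lambda)\le2e^{-L'}\le\pi_p(\Lambda\ge\lambda).$$

Then $\lambda>1/(4\ln L)$.

*The rule.* By Lemma 5(i), $\Delta/J\le\lambda/2$ for $u\le1$. The ratio also tends to zero as $u\to\infty$. So the supremum defining $\Lambda(\theta)$ is attained whenever $\Lambda(\theta)=\lambda$, and such types are indifferent between the default and a positive precision.

Since $\pi_p$ is atomless, we can add a symmetric subset of these types to $\{\Lambda>\lambda\}$ to obtain mass exactly $2e^{-L'}$. Assign the largest optimal precision on this set and $0$ elsewhere. Communicating users have $u>1$, and $u\le\kappa^{-1}L^8$ by (2).

*Their location.* Let $\theta\ge0$ communicate with precision $u$. Then $\Delta(\theta,u)\ge\lambda J(u)>0$, so $\theta>0$. Lemma 5(ii) gives $\Delta(1,u)\ge(2-\theta)\lambda J(u)$.

The function $\Delta(\cdot,u)$ is $6u$-Lipschitz. Hence all types within $(1-\theta)\lambda J(1)/(6u)$ of $1$ strictly prefer to communicate. Their mass is at most $2e^{-L}$. By regularity, $1-\theta=O(e^{-L}L^8\ln L)\le u^{-1/2}$.

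*The last claim.* If $m_2(\pi)\le2e^{-L}$, Lemma 5(i) gives $e^{3u}\ge\kappa\lambda e^L/16$, so $u\ge L/4$. Then (1) gives $2\mathbb EY\ge\Delta\ge\lambda J(u)\ge0.1$ for large $L$. Since $Y\le1$, we get $\mathbb P(Y\ge0.01)\ge0.04$. ∎

**Proof of Theorem 5.** The "only if" part of item 2 is Theorem 2. For the rest, we start a rationing policy, show that it can continue forever, show that it restores the edge, and then lower the cost.

*Step 1: the first two rounds.* Under the prior $\pi_p$, we have $\Lambda(1)>0$ by Lemma 1(i). Take $\lambda_0\in[\Lambda(1)/2,\Lambda(1))$. All types near $1$ communicate, by lower semicontinuity. By Lemma 5(ii), only types with $|\theta|\ge\lambda_0/\Lambda(1)$ can communicate. So $m=m_2(\pi_1)$ is positive and tends to zero as $\lambda_0\uparrow\Lambda(1)$.

Since $|Y|\le|h|$, we have $\mathbb EY^2\le u^2+u$. Users with $u\le m/4$ therefore contribute at most $m/2$ to $m$. So a mass at least $m/2$ of users has $m/4<u\le\kappa^{-1}e^{4/\Lambda(1)}$. Lemma 3 gives

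$$\pi_1([1/2,1])\ge\tfrac m8e^{-K/m},$$

with $K$ independent of $\lambda_0$. It also gives $\pi_1([b,1])>0$ for all $b<1$.

Fix $\lambda_0$, and a rule for round $0$, so that $m$ is small. Lemma 7 then applies to $\pi_1$ with $L=L_1:=m^{-2}$ and any $L'=L_2\ge L_1$.

Let $P_t(b,N)$ denote the inequality $\pi_t([b,1])\ge e^{-N-L_t}$. The users who communicate in round $1$ have precisions in the fixed interval $[1,\kappa^{-1}L_1^8]$. By Lemma 3, for every $b<1$ there is $N_0(b)\ge1$, independent of $L_2$, such that $P_2(b,N_0(b))$ holds.

*Step 2: rationing can continue forever.* Let $\bar N=\max\{27,N_0(3/4)\}$ and $A=\max\{L_1,\,4\cdot10^8\bar N^2\}$. Fix $\gamma\in(0,1/8]$, and set

$$L_t=At^9e^{\gamma/\ell_t}\qquad(t\ge2).$$

This sequence is increasing. Choose $c$, depending only on the population, so small that $\ell_0\le\lambda_0$, $\ell_1\le1/(4\ln L_1)$, and $\ell_t\ln(At^9)\le1/8$ for $t\ge2$. Then $\ell_t\le1/(4\ln L_t)$ for all $t\ge1$.

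In round $t\ge2$, apply Lemma 7 with $(L,L')=(L_t,L_{t+1})$. The resulting cost respects the floor. The previous round ensures that $m_2(\pi_t)\le2e^{-L_t}$ and $\pi_t((0,1])\le e^{-L_t}$. So the lemma applies as long as $\pi_t([1/2,1])\ge e^{-2L_t}$.

When it applies, Lemma 6 with $H=0$ and $\delta=d/t^2$ gives, for $N\ge1$ and $0<d\le0.01$,

$$P_t(b,N)\ \Longrightarrow\ P_{t+1}\Big(b-\frac{5d}{t^2},\ 26+\frac{4N^2e^{-\gamma/\ell_t}}{Ad^4t}\Big).\tag{8}$$

Start from $P_2(3/4,\bar N)$ with $d=0.01$. By the choice of $A$, the second argument never exceeds $\bar N\le L_t$. The first argument falls by less than $4d$ in total. Thus Lemma 7 applies in every round, and the policy never collapses. This proves item 1.

*Step 3: the edge is restored.* Suppose that the series diverges. Fix $d\in(0,0.01]$. Along the same policy, iterate (8) from $P_2(1-d,N_0(1-d))$, and call the second argument $N_t$. The first argument stays above $1-5d$.

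Let $M_t=\max\{1,N_t/52\}$. Once $Ad^4t\ge416$, (8) gives $M_{t+1}\le\max\{1,M_t^2e^{-\gamma/\ell_t}\}$. Equivalently,

$$2^{-t-1}\ln M_{t+1}\le\Big(2^{-t}\ln M_t-\frac{\gamma}{2}\cdot\frac{2^{-t}}{\ell_t}\Big)_+.$$

By divergence, $M_t=1$ for all large $t$. Hence $\pi_t([1-5d,1])\ge e^{-2L_t}$ for all large $t$.

*Step 4: lowering the cost.* In such a round, a mass $2e^{-L_{t+1}}$ of users has $1<u\le\kappa^{-1}L_t^8$. Apply Lemma 3 with $a=1-6d$ and $b=1-5d$. For large $t$, it gives $\pi_{t+1}(I)\ge|I|e^{-D}$ for all intervals $I\subseteq[-a,a]$, with $D=L_{t+1}^9$.

Now leave the policy and set $\lambda_{t+1}=\ell_{t+1}$. Lemma 1(ii) gives

$$E_{t+1}\le36d^2+9\gamma+O(\ell_{t+1}\ln t)+o(1).$$

Divergence of the series implies that $\ell_t\le t^22^{-t}$ infinitely often. Along those rounds, the last two terms vanish. Since $d$ and $\gamma$ can be arbitrarily small, $\liminf_tE_t^*=0$. This proves item 2.

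For item 3, choose a round $n$ and a policy with $E_n\le\varepsilon/2$ and $66\sum_{t>n}\psi(\ell_t)\le\varepsilon/2$. Set $\lambda_t=\ell_t$ from then on. Lemma 2 gives $E_t\le\varepsilon$ for all $t\ge n$. ∎
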